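# Primal-Dual Certificates at the Rate of Any Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Dünner, Forte, Takáč and Jaggi (2016) showed how to turn the suboptimality guarantee of an arbitrary algorithm into a duality gap guarantee, at the price of a square root. We remove this loss. Running the same solver on a few contracted copies of the problem, with the same data and regularizer, gives a duality gap that converges at the solver's own rate. The result holds in every norm and for every regularizer of bounded support. It also converts weak solutions of monotone variational inequalities into strong ones.

We determine the optimal trade-off between gap and solver calls. With $k$ calls of relative accuracy $\delta$, the best achievable gap has order $\delta^{1-2^{-k}}$, until it reaches order $\delta$. Thus $\log_2\log_2(1/\delta)\pm O(1)$ calls are necessary and sufficient for a certificate that loses only a constant factor.

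## 1 Introduction

A user who trains a model needs to know when the optimizer can stop. The suboptimality would tell them, but it depends on the unknown optimum. For problems of the form

$$\min_{\alpha\in\mathbb R^n}\ f(A\alpha)+g(\alpha),$$

which include the Lasso, regularized logistic regression and the SVM dual, the duality gap is a computable upper bound.

Dünner et al. (2016) made this certificate available independently of the algorithm. For smooth $f$ and $g$ of bounded support, they proved that suboptimality $\epsilon$ implies gap $O(\sqrt\epsilon)$. An accelerated method with rate $T^{-2}$ is therefore certified only at rate $T^{-1}$. Later work recovered the faster rate for particular algorithms and geometries. We ask whether a verifiable solution is ever substantially more expensive than an unverified one, and we show that for smooth problems it is not.

**Contributions.**

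- We give a wrapper that turns any polynomial rate for the suboptimality into the same rate for the duality gap, with no logarithmic loss (Theorem 3). It needs no problem parameters and no strongly convex regularizer.
- The wrapper does not need an objective function. For monotone variational inequalities and convex-concave games, it turns any such rate for the weak gap into the same rate for the computable strong gap, in every norm.
- We show that $k$ solver calls of relative accuracy $\delta$ give relative gap $8\delta^{1-2^{-k}}$ (Theorem 5). The square root of Dünner et al. is the case $k=1$.
- We prove a matching lower bound for randomized reductions, including those that also evaluate gradients themselves (Theorem 7).
- With logarithmic overhead, the method extends to stochastic oracles and non-smooth losses (Section 5).

## 2 Related Work

**Algorithm-independent certificates.** The square-root conversion appears in Dünner et al. (2016, Theorem 4) and Lacoste-Julien and Jaggi (2015, Theorem 2). Certificates can also be built by combining past gradients (Nemirovski et al., 2010; Burns and Liang, 2026). Grimmer and Wang (2026) prove that such combinations exist for unconstrained Euclidean methods whose guarantee holds for every function consistent with the observations. We allow guarantees in expectation and use only the solver's output.

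**Small gradients.** The closest results concern gradient norms. Accumulating regularizers centered at approximate solutions gives optimal or near-optimal Euclidean rates (Allen-Zhu, 2018; Foster et al., 2019; Lan et al., 2023; Ji and Lan, 2025), including rates for constrained problems. In $\ell_p$ norms, Diakonikolas and Guzmán (2024) and Kim et al. (2023) settled $p\le2$ up to logarithms. Pelleriti et al. (2026) settled $p>2$ and left constrained domains as future work.

These methods rely on uniformly convex regularizers. We borrow their idea of accumulating successive modifications, but our modification needs no such regularizer.

**Strong solutions of variational inequalities.** Optimal Euclidean residual rates come from Halpern-type iterations (Diakonikolas, 2020; Yoon and Ryu, 2021; Cai et al., 2024). Chen and Luo (2024) treat stochastic Euclidean games. We know of no earlier reduction from strong to weak solutions that preserves rates in arbitrary norms.

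**Contracting-point methods.** Our subproblem is the one used by Doikov and Nesterov (2020). They contract the original domain around the current iterate, and their certificate requires subproblem solutions that already have a small gap. We nest the contractions, which removes that requirement.

| Problem | Solver's error | Square-root conversion | Gap obtained here |
|---|---|---|---|
| Lasso, trace norm (Cor. 10) | $T^{-2}$ | $T^{-1}$ | $T^{-2}$ |
| $\ell_p$ ball, $p>2$ (Cor. 11) | $T^{-1-2/p}$ | $T^{-1/2-1/p}$ | $T^{-1-2/p}$ |
| Monotone operator (Cor. 8) | $T^{-1}$ | $T^{-1/2}$ | $T^{-1}$ |
| Stochastic operator (Cor. 8) | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/2}\log^{3/2}T$ |

*Table 1. Dependence on the number $T$ of oracle calls.*

## 3 Setup and Gap Functions

We work with the dual pair

$$\min_\alpha\ \mathcal D(\alpha):=f(A\alpha)+g(\alpha),\tag{A}$$

$$\min_w\ \mathcal P(w):=f^*(w)+g^*(-A^\top w).\tag{B}$$

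Here $f$ is convex and differentiable. The function $g$ is closed, proper and convex, with bounded domain $K$. The Lipschitzing trick of Dünner et al. provides boundedness by restricting $g$ to a ball that contains a solution.

**Duality gap.** With $w(\alpha):=\nabla f(A\alpha)$, the certificate is

$$G(\alpha):=\mathcal P(w(\alpha))+\mathcal D(\alpha).$$

It bounds the suboptimality of $\alpha$ in (A) and of $w(\alpha)$ in (B).

**Weak and strong gaps.** For any map $F:K\to\mathbb R^n$ and any $\alpha\in K$, define

$$G_F(\alpha):=\sup_{u\in K}\ \langle F(\alpha),\alpha-u\rangle+g(\alpha)-g(u),$$

$$W_F(\alpha):=\sup_{u\in K}\ \langle F(u),\alpha-u\rangle+g(\alpha)-g(u).$$

The strong gap $G_F$ takes one evaluation of $F$ and one of $g^*$. The weak gap $W_F$ involves the values of $F$ on all of $K$. For monotone $F$ we have $W_F\le G_F$.

Problem (A) corresponds to $F(\alpha)=A^\top\nabla f(A\alpha)$. Convexity and the Fenchel–Young equality give

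$$W_F(\alpha)\ \le\ \mathcal D(\alpha)-\min\mathcal D\ \le\ G_F(\alpha)=G(\alpha).\tag{1}$$

**Every hypothesis below on the weak gap is therefore satisfied by the same bound on the suboptimality.**

**Smoothness.** Fix any norm on $\mathbb R^n$. We assume that for some $H>0$ and $\nu\in(0,1]$,

$$\|F(x)-F(y)\|_*\le H\|x-y\|^\nu\quad(x,y\in K),\qquad C:=H\operatorname{diam}(K)^{1+\nu}.\tag{2}$$

If $f$ is $1/\beta$-smooth and $\sigma$ is the squared operator norm of $A$, then (2) holds with $\nu=1$ and $H=\sigma/\beta$.

## 4 Gap Guarantees for Any Solver

All proofs are in the appendix.

### 4.1 Contraction Trick

For $c\in K$ and $r\in(0,1]$, define the *contraction*

$$F_{c,r}(u):=F((1-r)c+ru),\qquad u\in K.$$

It satisfies (2) with $H$ and $C$ multiplied by $r^\nu$, and it is monotone if $F$ is. Contracting twice gives a contraction whose ratio is the product of the two ratios.

For (A), the contracted problem is

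$$\min_u\ \tfrac1r f\big((1-r)Ac+rAu\big)+g(u).\tag{3}$$

This is again of the form (A), with the same $A$, the same $g$ and a smoother loss. The next lemma transfers a certificate for the contracted problem back to the original.

**Lemma 1.** *For every map $F$, all $c,u\in K$ and every $\theta\in(0,1]$,*

$$G_F\big((1-\theta)c+\theta u\big)\ \le\ G_{F_{c,\theta}}(u)+\frac{1-\theta}{\theta}\,W_F(c).$$

The proof tests the weak gap along a segment, as in the classical argument of Minty (1962). Algorithm 1 applies the lemma repeatedly, until the operator is almost constant.

> **Algorithm 1: Nested contraction**
>
> **Input:** a solver and ratios $\theta_1,\dots,\theta_k\in(0,1]$. Set $s_1=0$ and $r_1=1$. Write $F_j(u):=F(s_j+r_ju)$.
>
> 1. For $j=1,\dots,k$:
>    - run the solver on $(F_j,g)$ to obtain $u_j\in K$;
>    - set $r_{j+1}=\theta_jr_j$ and $s_{j+1}=s_j+(r_j-r_{j+1})u_j$.
> 2. Choose $u_{k+1}\in\arg\min_u\ \langle F_{k+1}(u_k),u\rangle+g(u)$.
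> 3. Return $\alpha=s_{k+1}+r_{k+1}u_{k+1}$.

Each $F_j$ is a contraction of $F$ with ratio $r_j$. Step 2, the *closing step*, solves the same linearized problem as one evaluation of the gap.

**Theorem 2.** *Let $e_j:=W_{F_j}(u_j)$. For any $u_1,\dots,u_{k+1}\in K$, the returned point satisfies*

$$G_F(\alpha)\le\sum_{j=1}^k\frac{1-\theta_j}{\theta_j}\,e_j+G_{F_{k+1}}(u_{k+1}).\tag{4}$$

*With the closing step, the last term is at most $Cr_{k+1}^\nu$. For any other choice of $u_{k+1}$, it is at most $e_{k+1}+Cr_{k+1}^\nu$.*

For $\theta_j=\frac12$, this reads

$$G_F(\alpha)\le e_1+\dots+e_k+2^{-\nu k}C.\tag{5}$$

The solver's errors enter linearly. Since the subproblems become geometrically smoother, their error bounds sum to a constant multiple of the first.

### 4.2 Sub-Linear Convergence Rates

Suppose that for some $Q,a,b>0$, the solver run for $T\ge1$ steps on any contraction $F_{c,r}$ returns a point $u$ with

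$$\mathbb E\,W_{F_{c,r}}(u)\le Q\,r^b\,T^{-a}.\tag{6}$$

A worst-case bound proportional to $H$ has this form with $b=\nu$. A bound proportional to the Lipschitz constant of the $p$-th derivative of $f$ has this form with $b=p$.

**Theorem 3.** *Assume (2) and (6), and let $T\ge2$. Run Algorithm 1 with $k=\lfloor\sqrt{T/2}\rfloor$ and $\theta_j=\frac12$, giving call $j$ a budget of $\lfloor T/(2j^2)\rfloor$ steps. This uses fewer than $T$ solver steps, and*

$$\mathbb E\,G_F(\alpha)\le\eta_T:=\kappa\,(Q+C)\,T^{-a},$$

*where $\kappa$ depends only on $a,b,\nu$.*

The schedule depends only on $T$. The wrapper can also certify a point that was computed earlier by any means.

**Corollary 4.** *Consider (A) under the assumptions of Theorem 3, with $b=\nu=1$. Suppose $\mathcal D(x)-\min\mathcal D\le\epsilon$, where $0<\epsilon\le\eta_T$. Then $T$ solver steps and one closing step produce $\alpha$ with*

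$$\mathbb E\,G(\alpha)\le2\sqrt{\epsilon\,\eta_T},\qquad \mathbb E\big[\mathcal P(w(\alpha))+\mathcal D(x)\big]\le\epsilon+2\sqrt{\epsilon\,\eta_T}.$$

### 4.3 The Number of Solver Calls

For the rest of this section let $\nu=1$. A call on $F_{c,r}$ has *relative accuracy* $\delta$ if its expected weak gap is at most $\delta\, rC$.

**Theorem 5.** *Let $\delta\in(0,1]$, $k\ge1$ and $q=\delta^{2^{-k}}$. Run Algorithm 1 with $\theta_j=\frac14q^{2^{j-1}}$. If call $j$ has relative accuracy $2^{j-1}\delta$, then*

$$\mathbb E\,G_F(\alpha)\le8\,C\,\delta^{1-2^{-k}}.$$

This lets us compare complexities without assuming any particular rate. Consider a class of monotone problems, each given with its constant $C$, that is closed under $(F,C)\mapsto(F_{c,r},rC)$. Fix an oracle for which a query to a contraction can be answered by one query to the original problem. Gradients, partial derivatives, component gradients and higher derivatives all qualify.

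Let $N_{\rm opt}(\delta)$ be the number of queries needed for expected weak gap at most $\delta C$. For (A), suboptimality may be used instead. Let $N_{\rm gap}(\delta)$ be the corresponding number for the strong gap, and let $N_0$ be the cost of evaluating $F$.

**Corollary 6.** *For $\delta\le\frac14$ and $k=\lceil\log_2\log_2(1/\delta)\rceil$,*

$$N_{\rm opt}(16\delta)\ \le\ N_{\rm gap}(16\delta)\ \le\ N_0+\sum_{j=0}^{k-1}N_{\rm opt}(2^j\delta).$$

*In particular, if $N_{\rm opt}(\delta)\le N_1+N_2\delta^{-p}$ for some $p>0$ and all $\delta>0$, then*

$$N_{\rm gap}(16\delta)\le N_0+kN_1+\frac{N_2\,\delta^{-p}}{1-2^{-p}}.$$

**Remark 1.** We can evaluate the gap and repeat the run whenever it exceeds $32\delta C$. By Markov's inequality, at most two runs are needed on average. A solver that is accurate only in expectation thus yields one whose answer is always accurate and always certified.

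### 4.4 A Matching Lower Bound

Let $A=I$, let $g$ be the indicator of the Euclidean unit ball $\mathcal B\subset\mathbb R^n$, and let $f$ be an unknown convex $1$-smooth function. A *$(k,m)$-reduction* makes the following requests, adaptively and in any order, and then outputs $\alpha\in\mathcal B$.

- **At most $m$ gradient queries.** It chooses $x\in\mathcal B$ and receives $f(x)$ and $\nabla f(x)$.
- **At most $k$ solver calls.** It chooses a closed proper convex function $\chi$ with domain in $\mathcal B$. It receives some point $x$ with

$$(f+\chi)(x)-\min(f+\chi)\le\delta\,\operatorname{diam}(\operatorname{dom}\chi)^2.\tag{7}$$

The reduction may be randomized and has unlimited computing power. Since $\chi$ is arbitrary, the model includes regularization, trust regions and contraction.

**Theorem 7.** *Let $k,m\ge1$ and $\delta>0$ satisfy $q:=(\delta m^2)^{2^{-k}}\le\frac1{32}$.*

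1. *Some deterministic $(k,m)$-reduction always achieves $G(\alpha)=O(\delta/q)$, with an absolute constant.*
2. *Let $n$ be sufficiently large. For every $(k,m)$-reduction there are a function $f$ and solver answers satisfying (7) such that $G(\alpha)\ge2^{-13}\delta/q$ with probability at least $\frac34$.*

For $k=m=1$, this shows that the square root of Dünner et al. cannot be avoided by inspecting one approximate solution.

More generally, a guarantee $G=O(\delta)$ forces $q$ to be bounded away from zero. It therefore requires

$$k\ge\log_2\log_2\frac1{\delta m^2}-O(1).$$

The number of calls in Corollary 6 is thus optimal up to an additive constant, even against reductions that use $\delta^{-0.49}$ gradient queries. With $O(\delta^{-1/2})$ gradient queries, no solver is needed at all.

## 5 Extending Certificates to Games and Non-Smooth Losses

### 5.1 Monotone Variational Inequalities

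A convex-concave game with payoff $\phi$ has the monotone operator $F=(\nabla_x\phi,-\nabla_y\phi)$. Its saddle-point gap lies between $W_F$ and $G_F$, so Section 4 applies to any solver for the game.

To give concrete rates, suppose $K$ carries a prox-function that is $1$-strongly convex in the chosen norm and varies by at most $\Omega$ on $K$. For simplices, spectrahedra, and the unit $\ell_1$ and trace-norm balls, one can take $\Omega=O(\log 2n)$ (Nemirovski, 2004; Nesterov and Nemirovski, 2013).

**Corollary 8.** *Let $F$ be monotone and $H$-Lipschitz, and let $g$ be the indicator of $K$.*

1. *With $T$ evaluations of $F$, one obtains $G_F(\alpha)=O(H\Omega/T)$.*
2. *Suppose only unbiased estimates $\hat F$ are available, with $\mathbb E\|\hat F(x)-F(x)\|_*^2\le\varsigma^2$. For $\epsilon\le C/2$, one obtains $\mathbb E\,G_F(\alpha)\le\epsilon$ with a number of samples of order*

$$\frac{H\Omega}{\epsilon}+\frac{\varsigma^2\Omega}{\epsilon^2}\log^3\frac C\epsilon.$$

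### 5.2 Non-Smooth Losses

Now let $f$ be convex and Lipschitz, possibly non-differentiable, with an available proximal operator. Let $M_2$ be its Euclidean Lipschitz constant, and put $\Lambda=M_2\|A\|_2\operatorname{diam}_2(K)$.

**Corollary 9.** *Let $0<\epsilon<\Lambda$, and let $f$ be $M$-Lipschitz in some norm. Suppose that, for the given $A$ and $g$, a solver attains expected suboptimality $\epsilon$ for every convex loss that is $M$-Lipschitz in that norm. Then $k=\lceil2\log_2(\Lambda/\epsilon)\rceil$ calls and one closing step produce a pair with*

$$\mathbb E\big[\mathcal P(w)+\mathcal D(\alpha)\big]\le(k+2)\epsilon.$$

A solver for (A) therefore also solves (B), up to logarithmic factors, even when neither problem is smooth.

## 6 Applications to Learning Problems

### 6.1 Norm-Regularized and Norm-Constrained Problems

Let $g$ be $\lambda\|\cdot\|$ restricted to the ball of radius $B$. With $w=w(\alpha)$, the Lipschitzed gap is

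$$G(\alpha)=\langle w,A\alpha\rangle+\lambda\|\alpha\|+B\big[\|A^\top w\|_*-\lambda\big]_+.\tag{8}$$

**Corollary 10.** *If $f$ is $1/\beta$-smooth and $\|\cdot\|$ is the $\ell_1$ norm or the trace norm, then $T$ gradient evaluations give*

$$G(\alpha)=O\!\left(\frac{\sigma B^2\log 2n}{\beta T^2}\right).$$

*If the unrestricted problem has a minimizer of norm at most $B/2$, then also $\|A^\top w\|_*\le\lambda+2G(\alpha)/B$.*

The second statement says that the original dual constraint is approached at the same rate.

The next case lies outside the reach of strongly convex regularization, since every prox-function on these balls has a range that grows polynomially with the dimension.

**Corollary 11.** *Consider (A) with $g$ the indicator of the $\ell_p$ ball of radius $B$, where $2<p<\infty$. Suppose (2) holds in the $\ell_p$ norm. Then $T$ gradient evaluations give*

$$G(\alpha)=O_{p,\nu}\big(HB^{1+\nu}\,T^{-\nu-(1+\nu)/p}\big).$$

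*In sufficiently high dimension, this rate is optimal among deterministic first-order methods.*

### 6.2 Coordinate Descent Algorithms

Let $g(\alpha)=\sum_i g_i(\alpha_i)$ with $\operatorname{dom}g_i\subset[-L,L]$. Let $f$ be $1/\beta$-smooth, and let the columns of $A$ have norm at most $R$. Using the $\ell_1$ norm in (2), we can take $C=4n^2L^2R^2/\beta$. The bound of Dünner et al. for averaged coordinate descent has leading term of order $C/\epsilon$.

**Corollary 12.** *For $\epsilon\le C$, Algorithm 1 with accelerated coordinate descent attains $\mathbb E\,G(\alpha)\le\epsilon$ using*

$$O\!\left(n\log(2n)\,\log\log\frac{16C}{\epsilon}+\sqrt{\frac{nC}{\epsilon}}\right)$$

*partial derivatives.*

For the SVM with normalized data, $C=4/\lambda$, and the leading term is $\sqrt{n/(\lambda\epsilon)}$. Li and Lin (2020) obtain this term for averaged primal solutions through an analysis of the specific algorithm. Here it holds for the pair $(\alpha,w(\alpha))$ and follows from the suboptimality bound alone.

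## 7 Conclusions

For smooth convex problems and monotone variational inequalities on bounded domains, a checkable solution can be found at the same polynomial rate as an unchecked one. The extra solver calls are unavoidable, and we have determined their number up to an additive constant.

Two questions remain. We do not know the optimal logarithmic factors in Section 5. We also do not know whether every randomized solver for non-smooth losses can be certified at similar cost using only subgradients, without the proximal operator.

## References

- Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Burns, M. X. and Liang, J. Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321, 2026.
- Cai, Y., Oikonomou, A., and Zheng, W. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML*, 2024.
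- Chen, L. and Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.
- d'Aspremont, A., Guzmán, C., and Jaggi, M. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.
- Diakonikolas, J. and Guzmán, C. Complementary composite minimization, small gradients in general norms, and applications. *Math. Program.*, 2024.
- Doikov, N. and Nesterov, Y. Affine-invariant contracting-point methods for convex optimization. arXiv:2009.08894, 2020.
- Dünner, C., Forte, S., Takáč, M., and Jaggi, M. Primal-dual rates and certificates. *ICML*, 2016.
- Fercoq, O. and Richtárik, P. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.*, 2015.
- Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
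- Grimmer, B. and Wang, A. L. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.
- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Ji, Y. and Lan, G. High-order accumulative regularization for gradient minimization in convex programming. arXiv:2511.03723, 2025.
- Juditsky, A., Nemirovski, A., and Tauvel, C. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.
- Kim, J., Park, C., Ozdaglar, A., Diakonikolas, J., and Ryu, E. K. Mirror duality in convex optimization. arXiv:2311.17296, 2023.
- Lacoste-Julien, S. and Jaggi, M. On the global linear convergence of Frank-Wolfe optimization variants. *NIPS*, 2015.
- Lan, G., Ouyang, Y., and Zhang, Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
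- Li, H. and Lin, Z. On the complexity analysis of the primal solutions for the accelerated randomized dual coordinate ascent. *JMLR*, 2020.
- Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- Nemirovski, A. and Nesterov, Y. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.
- Nemirovski, A., Onn, S., and Rothblum, U. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- Nesterov, Y. and Nemirovski, A. On first-order algorithms for $\ell_1$/nuclear norm minimization. *Acta Numerica*, 2013.
- Pelleriti, N., Shiran, M., Martínez-Rubio, D., Zimmer, M., and Pokutta, S. Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization. arXiv:2609.01122, 2026.
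- Tseng, P. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Program.*, 2010.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
- Yoon, T. and Ryu, E. K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

# Appendix

## A Proof of Lemma 1

Put $z=(1-\theta)c+\theta u$, and define the convex function $\psi(y)=\langle F(z),y\rangle+g(y)$. Since $F_{c,\theta}(u)=F(z)$,

$$G_F(z)=\psi(z)-\min\psi,\qquad G_{F_{c,\theta}}(u)=\psi(u)-\min\psi.$$

Testing the supremum in $W_F(c)$ at $z$ gives $\psi(c)-\psi(z)\le W_F(c)$. Convexity gives $\psi(z)\le(1-\theta)\psi(c)+\theta\psi(u)$, which rearranges to

$$\psi(z)-\psi(u)\le\frac{1-\theta}{\theta}\big(\psi(c)-\psi(z)\big).$$

Combining these three facts proves the lemma. ∎

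## B Proof of Theorem 2

The updates give

$$F_{j+1}(u)=F_j\big((1-\theta_j)u_j+\theta_ju\big).$$

Define $z_{k+1}=u_{k+1}$ and, going backwards, $z_j=(1-\theta_j)u_j+\theta_jz_{j+1}\in K$. Then $s_j+r_jz_j=s_{j+1}+r_{j+1}z_{j+1}$ for every $j$, so $z_1=\alpha$. Lemma 1 applied to $F_j$ gives

$$G_{F_j}(z_j)\le G_{F_{j+1}}(z_{j+1})+\frac{1-\theta_j}{\theta_j}e_j.$$

Summing over $j$ proves (4).

By (2), for all $y,u\in K$,

$$\langle F_{k+1}(u_{k+1}),u_{k+1}-u\rangle\le\langle F_{k+1}(y),u_{k+1}-u\rangle+Cr_{k+1}^\nu.$$

Add $g(u_{k+1})-g(u)$ and take the supremum over $u$. With $y=u_k$, the closing step makes the right side equal to $Cr_{k+1}^\nu$. With $y=u$, the right side becomes $e_{k+1}+Cr_{k+1}^\nu$. ∎

## C Proofs of Theorem 3 and Corollary 4

*Theorem 3.* The budgets sum to at most $\pi^2T/12<T$. For $j\le k$ we have $T/(2j^2)\ge1$, so the $j$-th budget is at least $T/(4j^2)$. Apply (6), conditionally on the earlier calls, with $r_j=2^{1-j}$. By (5),

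$$\mathbb E\,G_F(\alpha)\le QT^{-a}\,4^a\sum_{j\ge1}j^{2a}2^{-b(j-1)}+C\,2^{-\nu\lfloor\sqrt{T/2}\rfloor}.$$

The series converges, and $T^a2^{-\nu\lfloor\sqrt{T/2}\rfloor}$ is bounded in $T$. ∎

*Corollary 4.* Let $\theta=\sqrt{\epsilon/\eta_T}$. The operator $F_{x,\theta}$ satisfies (2) and (6) with constants $\theta C$ and $\theta Q$. Theorem 3 therefore gives $u$ with $\mathbb E\,G_{F_{x,\theta}}(u)\le\theta\eta_T$.

For $\alpha=(1-\theta)x+\theta u$, Lemma 1 and (1) give

$$\mathbb E\,G(\alpha)\le\theta\eta_T+\epsilon/\theta=2\sqrt{\epsilon\eta_T}.$$

The second claim follows from $\mathcal D(x)\le\mathcal D(\alpha)+\epsilon$. ∎

## D Proofs of Theorem 5 and Corollary 6

For any $q\in(0,1]$, the ratios $\theta_j=\frac14q^{2^{j-1}}$ give $r_j=4^{1-j}q^{2^{j-1}-1}$. Hence

$$\frac{\mathbb E\,e_j}{\theta_j}\le\frac{2^{j-1}\delta\, r_jC}{\theta_j}=2^{3-j}\,\frac{C\delta}{q}.$$

Theorem 2 now gives

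$$\mathbb E\,G_F(\alpha)\le(8-2^{3-k})\frac{C\delta}q+\mathbb E\,G_{F_{k+1}}(u_{k+1}),\qquad r_{k+1}=\frac{4^{-k}q^{2^k}}q.\tag{9}$$

When $q^{2^k}=\delta$, the closing step contributes at most $4^{-k}C\delta/q$. This proves Theorem 5.

For $k=\lceil\log_2\log_2(1/\delta)\rceil$ we have $q\ge\frac12$, so the expected gap is at most $16C\delta$. Adding the costs of the calls gives the upper bound in Corollary 6. The lower bound holds because the strong gap dominates both the weak gap and the suboptimality. The last claim is a geometric sum. ∎

## E Proof of Theorem 7

### E.1 Upper Bound

Here $C=4$. Let $\chi$ be the indicator of $s_j+r_j\mathcal B\subset\mathcal B$. By (3) and (7), a call with this $\chi$ solves the $j$-th contracted problem to suboptimality $4\delta r_j$. It thus has relative accuracy $\delta$, and (9) applies with $q^{2^k}=\delta m^2$.

Compute $u_{k+1}$ by applying Theorem 3 to $F_{k+1}$, with the accelerated gradient method of Appendix F as the solver. If $m=1$, use only the closing step. This takes at most $m$ gradient queries, all in $\mathcal B$, and gives

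$$G_{F_{k+1}}(u_{k+1})=O(r_{k+1}/m^2)=O(\delta/q).$$

### E.2 The Hard Function

We use a smoothed maximum of affine functions, as in Guzmán and Nemirovski (2015), with random orthonormal directions, as in Woodworth and Srebro (2016). We arrange the pieces in $k+1$ blocks of rapidly decreasing height. A gradient query will reveal one piece, and a solver call will reveal one block.

Put $M=4m$, $N=(k+1)M$ and $\gamma=2^{-12}\delta/q$. For $1\le j\le k+1$, define

$$\rho_j=2^{j-4}q^{2^{j-1}-1},\qquad h_j=2^j\gamma\rho_j.$$

Block $j$ consists of the indices $p=(j-1)M+i$ with $1\le i\le M$. For such $p$, and for orthonormal vectors $v_1,\dots,v_N\in\mathbb R^n$, let

$$\mu_p=2^j\gamma\sqrt M,\qquad b_p=h_j(2-i/M),\qquad \ell_p(x)=\mu_p\langle v_p,x\rangle+b_p.$$

Substitution, using $q\le\frac1{32}$, gives

$$\rho_1=\tfrac18,\qquad \rho_{j+1}\le\frac{\rho_j}{16},\qquad h_{j+1}\le\frac{h_j}8,\qquad 4h_{j+1}=\delta\Big(\frac{\rho_j}4\Big)^2.\tag{10}$$

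For $p$ in block $j$, the identity $\delta m^2=q^{2^k}$ gives $M\mu_p^2/h_j=q^{2^k-2^{j-1}}/16$. Therefore

$$\mu_p^2\le\frac{h_j}{16M},\qquad h_j\le b_p<2h_j,\qquad b_{p'}\le b_p-\frac{h_j}M\quad\text{for }p'>p.\tag{11}$$

For $1\le t\le N$, define

$$f_t(x)=\max\Big\{\sum_{p\le t}\big(\lambda_p\ell_p(x)-\tfrac12\mu_p^2\lambda_p^2\big)\ :\ \lambda\ge0,\ \sum_{p\le t}\lambda_p\le1\Big\},$$

and set $f=f_N$.

In the variable $w=\sum_p\lambda_p\mu_pv_p$, the quadratic term is $\frac12\|w\|_2^2$. So $f_t$ is the conjugate of a closed $1$-strongly convex function. It is therefore convex and $1$-smooth, and its gradient is the maximizing $w$.

The maximizer is characterized by

$$\lambda_p=\frac{[\ell_p(x)-\tau]_+}{\mu_p^2},\qquad \tau\ge0,\qquad \sum_p\lambda_p\le1,\qquad \tau\Big(1-\sum_p\lambda_p\Big)=0.$$

Since $\lambda_p\le1$, we have $\tau\ge\ell_p(x)-\mu_p^2$ for all $p\le t$. We need three properties.

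**(a)** *For $t<N$, we have $f_t\le f\le f_t+\max_{p>t}[\ell_p]_+$.*

For the first inequality, pad the maximizer for $f_t$ with zeros. For the second, truncate the maximizer for $f$.

**(b)** *Suppose some $p\le t$ satisfies $\ell_p(x)-\mu_p^2\ge\ell_{p'}(x)$ for all $p'>t$. Then $f$ and $f_t$ have the same value and gradient at $x$.*

The multiplier for $f_t$ satisfies $\tau\ge\ell_{p'}(x)$ for all $p'>t$. The padded maximizer thus satisfies the optimality conditions for $f$.

**(c)** *If $x\in\mathcal B$ and $\ell_N(x)>\mu_N^2$, then $G(x)\ge\gamma/2$.*

In this case $\tau>0$, so $\sum_p\lambda_p=1$. By Cauchy–Schwarz,

$$\|\nabla f(x)\|_2^2=\sum_p\lambda_p^2\mu_p^2\ge\Big(\sum_p\mu_p^{-2}\Big)^{-1}\ge\gamma^2.$$

Let $x^\circ=-\sum_p(2h_{j(p)}/\mu_p)v_p$, where $j(p)$ is the block of $p$. Every $\ell_p(x^\circ)$ is negative, so $f(x^\circ)=0=\min f$. Convexity then gives $\langle\nabla f(x),x-x^\circ\rangle\ge0$. By (10), $\|x^\circ\|_2^2=4\sum_j\rho_j^2\le\frac14$. Hence

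$$G(x)=\langle\nabla f(x),x\rangle+\|\nabla f(x)\|_2\ge(1-\|x^\circ\|_2)\,\|\nabla f(x)\|_2\ge\gamma/2.$$

### E.3 Answering the Requests

Draw $(v_1,\dots,v_N)$ uniformly among orthonormal systems. We first run the reduction against simulated answers. Keep a counter $t$, initially zero.

- At a gradient query $x$, increase $t$ by one and return $f_t(x)$ and $\nabla f_t(x)$.
- At the $j$-th solver call $\chi$, let $y$ be the least-norm minimizer of $\chi$. Then set $t=jM$ and return the least-norm minimizer $\hat x$ of $f_t+\chi$.

Just before the $j$-th call, $t\le(j-1)M+m$. At the end, $t\le kM+m<N$.

Consider the query points, the points $y$ and $\hat x$, and the output. There are at most $m+2k+1$ of them, all in $\mathcal B$. Each is determined by the reduction's random seed and $v_1,\dots,v_t$. Here $t$ is the counter before the request for query points and for $y$, after the request for $\hat x$, and at the end for the output.

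Given this information, each $v_p$ with $p>t$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Thus $\mathbb E\langle v_p,x\rangle^2\le1/(n-N)$ for the corresponding point $x$.

Put $\xi=h_{k+1}/(4M)$. For $n$ large enough in terms of $k,m,\delta$, Markov's inequality and a union bound show that, with probability at least $\frac34$,

$$|\ell_p(x)-b_p|\le\xi\quad\text{for all these points }x\text{ and all corresponding }p>t.\tag{12}$$

We now show that on this event every simulated answer is valid for $f$.

*Gradient queries.* Let $p$ be the newly revealed index, and let $j$ be its block. For $p'>p$, (11) and (12) give

$$\ell_p(x)-\mu_p^2-\ell_{p'}(x)\ge\frac{h_j}M-\frac{h_j}{16M}-2\xi>0.$$

By (b), the answer is exact.

*Solver calls.* Consider call $j$, and let $\Delta=\operatorname{diam}(\operatorname{dom}\chi)$. By (10)–(12),

$$\ell_{p'}(\hat x)\le2h_{j+1}+\xi\le3h_{j+1}\le\tfrac38h_j\qquad\text{for }p'>jM.\tag{13}$$

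Suppose first that $\Delta\ge\rho_j/4$. By (a), (13) and (10), the suboptimality of $\hat x$ for $f+\chi$ is at most $3h_{j+1}\le\delta\Delta^2$. So (7) holds.

Suppose instead that $\Delta<\rho_j/4$. At least $M/2$ indices of block $j$ were unrevealed before the call. By Bessel's inequality, one of them, say $p$, satisfies $|\langle v_p,\hat x-y\rangle|\le\Delta\sqrt{2/M}$. Thus

$$|\ell_p(\hat x)-\ell_p(y)|\le\frac{\sqrt2}{4}h_j\le\tfrac38h_j.$$

Applying (12) at $y$ and using $M\ge4$, we obtain

$$\ell_p(\hat x)-\mu_p^2\ge h_j-\xi-\tfrac38h_j-\frac{h_j}{16M}\ge\tfrac12h_j.$$

By (13) and (b), $f(\hat x)=f_{jM}(\hat x)$. Since $f\ge f_{jM}$, the point $\hat x$ minimizes $f+\chi$ exactly.

### E.4 Conclusion

On the event (12), the output satisfies $\ell_N(\alpha)\ge h_{k+1}-\xi>\mu_N^2$. By (c),

$$G(\alpha)\ge\gamma/2=2^{-13}\delta/q.$$

In the real interaction, answer gradient queries using $f$. At call $j$, return the least-norm minimizer of $f_{jM}+\chi$ if it satisfies (7), and an exact minimizer of $f+\chi$ otherwise. These answers are always valid, and on the event (12) they coincide with the simulated ones.

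Averaging over the orthonormal system gives a fixed $f$ for which the bound holds with probability at least $\frac34$ over the seed. ∎

## F Proofs for Sections 5 and 6

We use the following known guarantees after $T$ steps. In the first three, $\nu=1$, the constants are absolute, and all queries lie in $K$.

1. Accelerated proximal gradient has suboptimality $O(H\Omega/T^2)$ (Tseng, 2010).
2. Mirror-prox has weak gap $O(H\Omega/T)$ (Nemirovski, 2004).
3. Stochastic mirror-prox has expected weak gap $O(H\Omega/T+\varsigma\sqrt{\Omega/T})$ (Juditsky et al., 2011).
4. In the setting of Corollary 11, the optimal deterministic suboptimality in high dimension is $\Theta_{p,\nu}(HB^{1+\nu}T^{-\nu-(1+\nu)/p})$. The upper bound holds in every dimension (Nemirovski and Nesterov, 1985; Guzmán and Nemirovski, 2015; d'Aspremont et al., 2018).
5. APPROX, with one coordinate per step and coordinate smoothness constants at most $H$, has expected suboptimality at most

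$$\frac{4n^2}{(T-1+2n)^2}\Big(\epsilon_0+\frac H2\|\alpha^{(0)}-\alpha^\star\|_2^2\Big),$$

where $\epsilon_0$ is the initial suboptimality (Fercoq and Richtárik, 2015, Theorem 3).

Strong convexity of the prox-function gives $\operatorname{diam}(K)^2\le8\Omega$, so $C\le8H\Omega$ when $\nu=1$.

**Corollary 8.** Part 1 is Theorem 3 with guarantee 2.

For part 2, take $\theta_j=\frac12$ and $k=\lceil\log_2(C/\epsilon)\rceil$, and replace the closing step by one more solver call. Give call $j$ the budget

$$T_j=\left\lceil2^{-j/2}\frac{H\Omega}\epsilon+(k+1)^2\frac{\varsigma^2\Omega}{\epsilon^2}\right\rceil.$$

Contraction preserves the noise bound. Guarantee 3 thus gives $\mathbb E\,e_j=O(2^{-j/2}\epsilon+\epsilon/(k+1))$, and Theorem 2 gives expected gap $O(\epsilon)$. Since $k+1=O(H\Omega/\epsilon)$, the budgets sum to the stated order. Rescaling $\epsilon$ by a constant finishes the proof. ∎

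**Corollary 9.** Let $\eta=\epsilon/M_2^2$, and let $f_\eta=(f^*+\frac\eta2\|\cdot\|_2^2)^*$ be the Moreau envelope. It is $1/\eta$-smooth and can be evaluated through the proximal operator of $f$. It satisfies $f\le f_\eta+\epsilon/2$ and $f^*\le f_\eta^*$.

The gradients of $f_\eta$ lie in $\operatorname{dom}f^*$. Hence $f_\eta$ and all its contracted losses in (3) are $M$-Lipschitz, and the solver attains error $\epsilon$ on each of them.

In the Euclidean norm, the smoothed problem has $C=\Lambda^2/\epsilon$. By (5), its expected gap is at most $(k+1)\epsilon$. For $w=\nabla f_\eta(A\alpha)$, the quantity $\mathcal P(w)+\mathcal D(\alpha)$ exceeds this gap by at most $\epsilon/2$. ∎

**Corollaries 10 and 11.** The rates follow from Theorem 3 with guarantees 1 and 4. In the first case, $\Omega=O(B^2\log 2n)$. Optimality in Corollary 11 follows from (1).

For the feasibility claim, let $v=A^\top w(\alpha)$, and let $\alpha^\star$ be a minimizer with $\|\alpha^\star\|\le B/2$. Convexity and $\mathcal D(\alpha)\ge\mathcal D(\alpha^\star)$ give

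$$\langle v,\alpha\rangle+\lambda\|\alpha\|\ge\langle v,\alpha^\star\rangle+\lambda\|\alpha^\star\|\ge-\tfrac B2\big[\|v\|_*-\lambda\big]_+.$$

Substituting into (8) gives $G(\alpha)\ge\frac B2[\|v\|_*-\lambda]_+$. ∎

**Corollary 12.** Consider a contraction with ratio $r$. The distance term in guarantee 5 is at most $V:=rC/(2n)$.

A closing step from any point costs $n$ partial derivatives. By the estimate in Appendix B, it gives suboptimality at most $rC=2nV$. Each run of $2n+1$ APPROX steps then reduces expected suboptimality $\epsilon_0$ to at most $(\epsilon_0+V)/4$. After $\lceil\log_4(2n)\rceil$ runs, it is at most $4V/3$.

A further $T$ steps give expected suboptimality at most

$$\frac{4n^2}{T^2}\cdot\frac{7V}3\le\frac{5n\,rC}{T^2}.$$

Thus $N_{\rm opt}(\delta)=O(n\log(2n)+\sqrt{n/\delta})$. Corollary 6 with $\delta=\epsilon/(16C)$ completes the proof. ∎
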